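# Weighted Least Squares with a Bounded Layer Constant: Iterative Solution at a Cost Polylogarithmic in the Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted least-squares problems whose rows fall into $p$ layers, with an arbitrary positive weight on each layer. Bobrovnikova and Vavasis solved such problems by iterating on a linear system with about $p^2/2$ block rows. They asked whether a smaller system exists and whether layering can be avoided. We address both questions when the weighted projections onto the range of $A$ have norm at most a known number $K$ for all choices of layer weights. We construct an exact reformulation with $(2K\log_2 2p)^{O(K^2)}$ block rows, whose effective condition number exceeds that of $A$ by at most a factor of the same form. For fixed $K$, the weights therefore multiply the worst-case cost of an iterative solution by only a power of $\log p$. Some power is necessary: in sufficiently large dimension, every randomized algorithm that accesses $A$ through matrix-vector products needs $\Omega((\log p)^{1/3})$ of them to reach accuracy $1/100$, even if $K=\sqrt2$ and $A$ has orthonormal columns. The exponent in the upper bound grows with $K$, so the result concerns complexity rather than present computational practice.

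## 1 Introduction

The subject of this article is the weighted least-squares (WLS) problem

$$\min_x \|D^{1/2}(b-Ax)\|, \tag{1}$$

in which $A\in\mathbf R^{m\times n}$ has rank $n$, the matrix $D$ is diagonal and positive definite, and the norm is Euclidean. The rows are partitioned into $p$ *layers*, and all rows of layer $k$ carry the weight $\delta_k$. No bound is placed on the ratios of the weights. In an electrical network or a composite body, a layer is a material and $\delta_k$ is its conductivity.

The solution $x$ of (1) satisfies $Ax=P_Db$, where

$$P_D=A(A^TDA)^{-1}A^TD.$$

Stewart [14] and Todd [15] showed that the supremum $\bar\chi_A$ of $\|P_D\|$ over all positive diagonal $D$ is finite. We need only the weights that respect the partition. The *layer constant* of $A$ is

$$\sup\{\|P_D\|:\ \delta_1,\dots,\delta_p>0\}. \tag{2}$$

The supremum includes every ordering of the weights. It is at most $\bar\chi_A$, and it can remain bounded while $m$, $n$ and $p$ grow.

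Since the sensitivity of $x$ to $b$ is bounded independently of the weights, one would like an iterative method whose cost and accuracy are also independent of them. Bobrovnikova and Vavasis [2] obtained weight-independent accuracy, under a model of roundoff, by applying MINRES to an enlarged system. That system has $1+p(p-1)/2$ block rows, and their error bound is exponential in $p$. Their first two open questions are whether an iterative method can do without layering and, if not, whether a smaller system will serve.

One might expect to need at least one auxiliary vector for each scale present in $D$. For a bounded layer constant, exponentially fewer suffice. Below, a *product* means the multiplication of one vector by $A$ or $A^T$.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Suppose we are given numbers $\alpha$ and $K$ such that the singular values of $A$ lie in $[1/\alpha,1]$ and its layer constant is at most $K$. Then for all layer weights, all $b$ and all $0<\varepsilon\le1/2$, a deterministic iterative method, run in exact arithmetic, finds $\hat x$ with*

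$$\|A(\hat x-x)\|\le\varepsilon\|b\| \tag{3}$$

*using at most*

$$(2K\log_2 2p)^{c_1K^2}\,\alpha\log(1/\varepsilon) \tag{4}$$

*products.*

The method is the conjugate gradient iteration on the normal equations of one explicit linear system, which does not depend on $\varepsilon$. Apart from rounding and sorting the weights, the remaining arithmetic is bounded by $m$ times (4). The factor $\alpha\log(1/\varepsilon)$ is necessary even without weights [5]. Section 7 also gives a weight-independent roundoff bound for a slower, stationary iteration on the same system.

The dependence on $p$ cannot be removed.

**Theorem 2.** *There is an absolute constant $c_2>0$ with the following property. For every sufficiently large $p$ there are dimensions $m,n$, a partition into $p$ layers with weights $\delta_k=4^{-k}$, and a distribution on pairs $(A,b)$ such that:*

1. *$A^TA=I$, $\|b\|=1$, and the layer constant is at most $\sqrt2$.*
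2. *Any adaptive randomized algorithm that accesses $A$ only through at most $c_2(\log p)^{1/3}$ products achieves (3) with $\varepsilon=1/100$ with probability at most $1/10$.*

Thus, for fixed $K\ge\sqrt2$, $\alpha\ge1$ and $\varepsilon\le1/100$, the worst-case number of products over all dimensions is $(\log p)^{\Theta(1)}$. The first factor in (4) remains $p^{o(1)}$ as long as $K^2=o(\log p/\log\log p)$. We claim no saving when $K$ is larger.

Section 2 discusses the layer constant, and Section 3 reviews earlier work. Section 4 proves the geometric lemmas. Sections 5 and 6 construct the linear system, and Section 7 analyzes its solution. Section 8 proves Theorem 2, and Section 9 lists open questions.

## 2 The Layer Constant

A bound on (2) is a real restriction, so we begin with a family that satisfies one. Suppose that one layer, the background, consists of the rows $A_0$, and write $A'$ for the other rows. Assume that:

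- $\|Ay\|\le c\|A_0y\|$ for all $y$;
- for each $y$ there is a $y'$ with $A'y'=A'y$ and $\|Ay'\|\le c\|A'y\|$;
- all weighted projections onto the range of $A'$ have norm at most $K_0$.

Then the layer constant is at most $c(2+cK_0)$. Indeed, the part of (1) that involves $A'$ has a minimizer $x'$ with $\|Ax'\|\le cK_0\|b\|$. Comparing $x$ with $x'$ gives $\|A_0x-b_0\|\le\|A_0x'-b_0\|$, where $b_0$ is the background part of $b$. Hence $\|A_0x\|\le(2+cK_0)\|b\|$.

For example, take a connected network of bounded degree. Suppose the edges outside the background form connected pieces of bounded size, and the ends of each such edge are joined by a background path of bounded length. The three assumptions hold with constants independent of the size of the network. For the second, shift the potential on each piece to vanish at one of its nodes, and extend it by zero. There may be any number of pieces, and each of their edges may be a separate layer.

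The setting of [2] allows the weights within a layer to vary by a factor $\kappa$. Absorbing this variation into the rows of $A$ and $b$ multiplies (2) by at most $\sqrt\kappa$.

We use the same device to separate the weights. Round each $\delta_k$ up to a power of 4, and compensate by multiplying its rows of $A$ and $b$ by a number in $(1/2,1]$. This leaves $x$ unchanged and changes $K$, $\alpha$ and the error in (3) by factors of at most 2. Merge layers of equal weight, sort the layers, and append empty ones as needed. Through Section 7 we may therefore assume that

$$p=2^L,\quad L\ge1,\qquad \delta_{k+1}\le\delta_k/4,\qquad K\ge2\text{ is an integer}. \tag{5}$$

The layers are numbered $0,\dots,p-1$ and identified with strings of $L$ binary digits, most significant first. We put

$$r=\min(L,K^2).$$

## 3 Previous Work

Vavasis [16] and Hough and Vavasis [7] gave direct methods whose forward error is bounded independently of the weights. Monteiro, O'Neal and Tsuchiya [10] proved a weight-independent condition bound for maximum-weight basis preconditioners. These approaches require a factorization or solves with a basis of $A$.

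Among iterative methods, the closest work is [2]. Two infinitely separated layers give an equality-constrained problem, for which optimal first-order methods are known [13]. Contrast-independent saddle-point preconditioners exist for diffusion problems with highly conducting inclusions [6]. The limit of many infinitely separated layers is the layered least-squares problem of Vavasis and Ye [17]. We know of no earlier general method that achieves a cost sublinear in $p$ from a bound on (2).

Several of our tools are borrowed. The relation between weighted projections, singular values of submatrices and lifting is due to Stewart [14] and O'Leary [12]; see also [4]. Lemma 1 is its layered form. From communication complexity we take the comparison of integers at their first differing digit, equality testing by polynomial fingerprints, and an entropy bound for one-way comparison [8, 9]. Hiding an instance by rotations goes back to Nemirovski and Yudin [11], and randomized versions appear in [3, 5].

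The new step is to perform the comparisons and equality tests exactly, on subspaces, by well-conditioned linear equations.

## 4 Liftable Subspaces

For a set $S$ of layers, let $\Pi_S$ be the coordinate projection onto their rows. For a subspace $Y\subset\mathbf R^m$, let $P_Y$ be the orthogonal projector onto $Y$, and let $Y[S]$ consist of the vectors of $Y$ supported on $S$. We write

$$W=\operatorname{range}A,\qquad V=W^\perp=\ker A^T.$$

Call $Y$ *liftable* if for every $S$ and every $y\in Y$ there is a $y'\in Y$ with

$$\Pi_Sy'=\Pi_Sy,\qquad \|y'\|\le K\|\Pi_Sy\|.$$

This says that the nonzero singular values of $\Pi_SP_Y$ are at least $1/K$. It is therefore equivalent to either of the following inequalities holding for all $S$:

$$P_Y-P_{Y[S^c]}\preceq K^2P_Y\Pi_SP_Y, \tag{6}$$

$$P_{\Pi_SY}\preceq K^2\Pi_SP_Y\Pi_S. \tag{7}$$

**Lemma 1.** *The spaces $W$ and $V$ are liftable. If $Y$ is liftable, so are $Y^\perp$, $Y[S]$ and $\Pi_SY$. A sum of liftable spaces supported on disjoint sets of layers is liftable.*

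*Proof.* Let $w\in W$. Put weight 1 on $S$ and weight $\eta$ elsewhere, and let $w_\eta=P_D\Pi_Sw$. Then $\|w_\eta\|\le K\|\Pi_Sw\|$. Comparing objective values at $w_\eta$ and $w$ gives $\|\Pi_S(w_\eta-w)\|^2\le\eta\|w\|^2$. Any limit point as $\eta\to0$ is the required lift.

Next suppose that $0\ne v\in Y^\perp$ and $P_{Y^\perp}\Pi_Sv=\lambda v$ with $0<\lambda<1$. The vector $y=\Pi_Sv-\lambda v$ is nonzero, lies in $Y$, and satisfies $P_Y\Pi_{S^c}y=\lambda y$. Hence $\lambda\ge K^{-2}$, and $Y^\perp$ is liftable.

To lift from a set $S'$ within $Y[S]$, lift from $S'\cup S^c$ within $Y$. To lift within $\Pi_SY$, lift from $S'\cap S$ within $Y$ and apply $\Pi_S$. In a sum with disjoint supports, lift the summands separately. ∎

The next lemma says that a liftable space is generated, in a well-conditioned way, by vectors that meet few members of any given family of disjoint sets.

**Lemma 2.** *Let $Y$ be liftable, and let $S_1,\dots,S_L$ be disjoint sets of layers. For $T\subset\{1,\dots,L\}$, let $Y(T)$ consist of the vectors of $Y$ that vanish on $S_\ell$ for all $\ell\notin T$. Every $y\in Y$ has a decomposition*

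$$y=\sum_{|T|=r}y_T,\qquad y_T\in Y(T),\qquad \sum_{|T|=r}\|y_T\|^2\le\|y\|^2.$$

*Proof.* The case $r=L$ is trivial, so assume $r=K^2<L$. Write $P_T=P_{Y(T)}$. Apply (6) to $Y(T)$ and $S_\ell$, and sum over $\ell\in T$. Since $\sum_\ell\Pi_{S_\ell}\preceq I$, we obtain

$$\sum_{\ell\in T}P_{T\setminus\{\ell\}}\succeq(|T|-r)P_T.$$

It follows by induction on $|T|\ge r$ that

$$\sum_{T'\subset T,\ |T'|=r}P_{T'}\succeq P_T,$$

because each $T'$ lies in exactly $|T|-r$ of the sets $T\setminus\{\ell\}$.

Thus $E=\sum_{|T|=r}P_T$ has range $Y$ and satisfies $E\succeq P_Y$. Take $y_T=P_TE^+y$, where $E^+$ is the pseudoinverse. These vectors sum to $y$, and $\sum\|y_T\|^2=y^TE^+y\le\|y\|^2$. ∎

A *group of level $\ell$* is the set of layers with a prescribed string of first $\ell$ digits. Define

$$\operatorname{split}_\ell Y=\bigoplus_G Y[G],$$

where $G$ runs over the groups of level $\ell$. On its face, membership in this space requires $2^\ell$ tests $\Pi_Gz\in Y$. We now replace these by $O(K^4L^2)$ tests.

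Fix a prime $q$ with $2K^2L\le q\le4K^2L$. For $a\in\mathbf Z_q$, give the group with digits $g_1,\dots,g_\ell$ the fingerprint $\sum_i g_ia^{i-1}\bmod q$. Two distinct groups have equal fingerprints for fewer than $L$ values of $a$, which is a fraction at most $1/(2K^2)$ of all values. Let $\Pi_{a,h}$ project onto the groups whose fingerprint at $a$ is $h$.

**Lemma 3.** *If $Y$ is liftable, then for all $z$,*

$$\operatorname{dist}(z,\operatorname{split}_\ell Y)^2\le\frac{2K^4}{q}\sum_{a,h\in\mathbf Z_q}\operatorname{dist}(\Pi_{a,h}z,Y)^2. \tag{8}$$

*In particular, $z\in\operatorname{split}_\ell Y$ if and only if $\Pi_{a,h}z\in Y$ for all $a,h$.*

*Proof.* Put $X=Y^\perp$ and $z_G=\Pi_Gz$. Each $\Pi_{a,h}$ maps $\operatorname{split}_\ell Y$ into $Y$. Adding an element of $\operatorname{split}_\ell Y$ to $z$ therefore changes neither side of (8). So we may assume that $z$ is orthogonal to this space, which means that $z_G\in\Pi_GX$ for all $G$.

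Let $N(a,G)$ be the union of the other groups that share the fingerprint of $G$ at $a$. Let $X_{a,G}$ consist of the vectors of $X$ that vanish on $N(a,G)$. As $G$ runs over the groups with fingerprint $h$, the spaces $\Pi_GX_{a,G}$ are mutually orthogonal subspaces of $\Pi_{a,h}X$. By (7),

$$K^2\sum_h\|P_X\Pi_{a,h}z\|^2\ \ge\ \sum_G\|P_{\Pi_GX_{a,G}}z_G\|^2\ \ge\ \sum_G\|P_{X_{a,G}}z_G\|^2. \tag{9}$$

The second inequality uses $\Pi_GP_U\Pi_G\preceq P_{\Pi_GU}$, which holds for any subspace $U$.

By (6) and the bound on coinciding fingerprints,

$$\frac1q\sum_aP_{X_{a,G}}\succeq P_X-K^2P_X\Big(\frac1q\sum_a\Pi_{N(a,G)}\Big)P_X\succeq\frac12P_X.$$

Finally, (7) gives $\|P_Xz_G\|^2\ge\|z_G\|^2/K^2$. Averaging (9) over $a$ proves (8). ∎

## 5 The Residual Space for p Layers

A vector $x$ solves (1) exactly when $b-Ax$ lies in

$$R=D^{-1}V=\ker P_D.$$

We want to describe $R$ by equations whose conditioning does not depend on the weights. With two layers, $R$ consists of the vectors $z+\delta_1D^{-1}y$, where $y\in V$ and $z\in V$ is supported on the heavier layer 0. The entries of $\delta_1D^{-1}$ are at most 1.

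For $p$ layers we could apply this step at each of the $L$ binary digits, but each application doubles the size of the description. Instead we apply it at only $r$ digits and use splitting at the others. Lemma 2 will show that the different choices of these $r$ digits together generate all of $R$.

Let $B_\ell$ be the set of layers whose $\ell$th digit is 1, and define

$$\operatorname{cut}_\ell Y=Y[B_\ell^c]\oplus\Pi_{B_\ell}Y.$$

Fix $T\subset\{1,\dots,L\}$ with $|T|=r$. Set $Y_0=V$ and

$$Y_\ell=\begin{cases}\operatorname{cut}_\ell Y_{\ell-1},&\ell\in T,\\ \operatorname{split}_\ell Y_{\ell-1},&\ell\notin T.\end{cases} \tag{10}$$

These spaces are liftable by Lemma 1. A run of consecutive splits has the same effect as its last member. Each $Y_\ell$ is therefore obtained from $V$ by at most $r$ cuts and $r+1$ splits.

For a group $G$, let $U_T(G)$ be the set of layers that precede $G$ and first differ from it at a digit in $T$.

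**Lemma 4.** *With $G$ running over the groups of level $\ell$,*

$$Y_\ell=\bigoplus_G\Pi_G\,V[G\cup U_T(G)].$$

*Proof.* This is clear for $\ell=0$. Let $G$ have level $\ell-1$ and children $G_0,G_1$. Write $U=U_T(G)$ and $Z=\Pi_GV[G\cup U]$. Both operations in (10) act on each such summand $Z$ separately, and

$$Z[G_i]=\Pi_{G_i}V[G_i\cup U],\qquad \Pi_{G_1}Z=\Pi_{G_1}V[G_1\cup G_0\cup U].$$

Now $U_T(G_0)=U$. Also, $U_T(G_1)$ equals $U\cup G_0$ if $\ell\in T$ and equals $U$ otherwise. This completes the induction. ∎

Let $\Delta_\ell$ be the diagonal matrix that is constant on each group $G$ of level $\ell-1$, with value the largest weight in the lighter child $G_1$. By Lemma 4, $\Delta_\ell Y_{\ell-1}=Y_{\ell-1}$. Define

$$E_\ell=\Pi_{B_\ell^c}\Delta_\ell D^{-1},\qquad H_\ell=\Pi_{B_\ell}\Delta_\ell^{-1}D.$$

Their entries lie in $[0,1]$. The weights enter our system only through these matrices.

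For a tuple $\omega=(z,(y_\ell)_{\ell\in T})$ of vectors in $\mathbf R^m$, put

$$s_\ell=z+\sum_{i\in T,\ i>\ell}E_iy_i\qquad(0\le\ell\le L).$$

Let $Z_T$ be the space of tuples that satisfy

$$z\in Y_L,\qquad y_\ell\in Y_{\ell-1}\quad(\ell\in T), \tag{11}$$

$$\Pi_{B_\ell}y_\ell=H_\ell s_\ell\quad(\ell\in T). \tag{12}$$

We call $s_0(\omega)$ the *output* of the tuple.

**Lemma 5.** *(a) The output of every $\omega\in Z_T$ lies in $R$.*

*(b) If every membership in (11) and every equation in (12) holds to within $\rho$, then*

$$\operatorname{dist}(\omega,Z_T)\le(r+2)(K+1)^r\rho.$$

*(c) Every $s\in R$ can be written as $s=\sum_{|T|=r}s_0(\omega_T)$, with $\omega_T\in Z_T$ and*

$$\sum_T\|\omega_T\|^2\le(4r+2)K^2\|s\|^2.$$

*Proof.* (a) We show by downward induction that

$$Ds_\ell\in Y_\ell \tag{13}$$

whenever (11) holds and (12) holds at all indices greater than $\ell$.

For $\ell=L$, this is true because $Y_L$ is a direct sum over single layers. If $\ell\notin T$, then $s_{\ell-1}=s_\ell$ and $Y_\ell\subset Y_{\ell-1}$. If $\ell\in T$, then (12) gives

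$$Ds_{\ell-1}=\Pi_{B_\ell^c}Ds_\ell+\Delta_\ell y_\ell,$$

and both terms lie in $Y_{\ell-1}$. The case $\ell=0$ of (13) is (a).

(b) Project the entries of $\omega$ onto the spaces in (11). Each of the $r+1$ entries moves by at most $\rho$. Afterward, each defect in (12) has norm at most $(r+2)\rho$.

We repair the equations in decreasing order of $\ell$. When equation $\ell$ is reached, (13) shows that its defect lies in $\Pi_{B_\ell}Y_{\ell-1}$. Since $Y_{\ell-1}$ is liftable, we can remove the defect by changing $y_\ell$ within $Y_{\ell-1}$ by at most $K$ times its norm. This preserves the equations already repaired. It multiplies our bound on the remaining defects by at most $K+1$.

The repairs move the tuple by at most $(r+2)((K+1)^r-1)\rho$ in total. Adding the initial displacement proves (b).

(c) Let $v=Ds\in V$. Let $Q_k$ be the orthogonal projector onto $V[\{0,\dots,k\}]$, with $Q_{-1}=0$, and put $v_k=(Q_k-Q_{k-1})v/\delta_k$. Then $s=\sum_k\delta_kD^{-1}v_k$. By (6),

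$$\delta_k^2\|v_k\|^2\le\|v-Q_{k-1}v\|^2\le K^2\sum_{j\ge k}\delta_j^2\|\Pi_js\|^2.$$

The geometric decrease in (5) gives $\sum_k\|v_k\|^2\le2K^2\|s\|^2$.

Fix $k$, and let $S_\ell$ be the set of layers $j<k$ that first differ from $k$ at digit $\ell$. Lemma 2, applied to $V[\{0,\dots,k\}]$, gives

$$v_k=\sum_Tv_{k,T},\qquad v_{k,T}\in V[\{k\}\cup U_T(\{k\})],\qquad\sum_T\|v_{k,T}\|^2\le\|v_k\|^2.$$

Write $G^\ell$ for the group of level $\ell$ that contains $k$. Associate with $v_{k,T}$ the tuple

$$z=\Pi_kv_{k,T},\qquad y_\ell=\begin{cases}\delta_k\Delta_\ell^{-1}\Pi_{G^{\ell-1}}v_{k,T},&k\in B_\ell,\\0,&k\notin B_\ell.\end{cases}$$

It satisfies (11) by Lemma 4. In both cases $E_\ell y_\ell=\delta_kD^{-1}\Pi_{S_\ell}v_{k,T}$, and hence

$$s_\ell=\delta_kD^{-1}\Pi_{G^\ell}v_{k,T}.$$

If $k\in B_\ell$, both sides of (12) equal $\delta_k\Delta_\ell^{-1}\Pi_{G^\ell}v_{k,T}$. Otherwise both sides vanish. The tuple therefore lies in $Z_T$ and has output $\delta_kD^{-1}v_{k,T}$.

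Let $\omega_T$ be the sum of these tuples over $k$. The outputs of the $\omega_T$ sum to $s$. The $z$-entry of $\omega_T$ has squared norm at most $\sum_k\|v_{k,T}\|^2$.

On a group $G$ of level $\ell-1$, the $y_\ell$-entry is a combination of the vectors $\Pi_Gv_{k,T}$ with $k\in G_1$. By (5), the squares of the coefficients sum to at most 2. The Cauchy–Schwarz inequality then gives $\|y_\ell\|^2\le2\sum_k\|v_{k,T}\|^2$. Summing over the entries and over $T$ proves (c). ∎

## 6 The Layered System

We now convert the conditions of Section 5 into linear equations. Call a block matrix *simple* if its blocks are diagonal $m\times m$ matrices that can be written down from the partition, the weights, $K$ and $\alpha$.

Let $Y$ be a subspace of a product of copies of $\mathbf R^m$, and let $\gamma\ge1$. A *$\gamma$-description* of $Y$ is a linear map $F(z,u)$, with $u$ a possibly empty list of auxiliary vectors, that has the following properties.

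- **(D1)** For all $z,u$, we have $\operatorname{dist}(z,Y)\le\|F(z,u)\|$.
- **(D2)** For all $z,u$ and all $z_0\in Y$, there is a $u_0$ with $F(z_0,u_0)=0$ and $\|u-u_0\|\le\gamma(\|z-z_0\|+\|F(z,u)\|)$.
- **(D3)** We have $\|F\|\le\alpha\gamma$, and $F$ has at most $\gamma$ block rows and at most $\gamma$ block columns. Each block row is either simple or $A^T$ times a simple block row.

In particular, $z\in Y$ exactly when $F(z,u)=0$ for some $u$. The map $\alpha A^T$ is a 1-description of $V$, and the identity is a 1-description of $\{0\}\subset\mathbf R^m$.

**Lemma 6.** *(a) A Cartesian product of $t$ spaces with $\gamma$-descriptions has a $t\gamma$-description.*

*For (b) and (c), suppose that $Y$ has a $\gamma$-description. Let $M$ be simple, with its norm and its numbers of block rows and columns all at most $c$.*

*(b) If $Y'=\{z:Mz\in Y\}$ and $\operatorname{dist}(z,Y')\le c\operatorname{dist}(Mz,Y)$ for all $z$, then $Y'$ has a $6c^2\gamma$-description.*

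*(c) If $Y'=MY$ and every $z\in Y'$ equals $My$ for some $y\in Y$ with $\|y\|\le c\|z\|$, then $Y'$ has a $6c^2\gamma$-description.*

*Proof.* For (a), take the direct sum of the descriptions. Property (D2) follows from Minkowski's inequality.

For (b), take $F'(z,u)=cF(Mz,u)$. The hypothesis gives (D1). Applying (D2) for $F$ at the point $Mz_0$ gives (D2) for $F'$ with constant $c\gamma$. Also $\|F'\|\le c^2\alpha\gamma$.

For (c), treat $y$ as an additional auxiliary variable and take

$$F'(z,y,u)=\big(2(z-My),\ 2cF(y,u)\big).$$

Let $\rho$ be the norm of this vector, and put $y_1=P_Yy$. Then $\|y-y_1\|\le\rho/(2c)$ and $\|z-My_1\|\le\rho$, which proves (D1).

Given $z_0\in Y'$, put $d=\|z-z_0\|$. Choose $y_0\in Y$ with $My_0=z_0$ and $\|y_0-y_1\|\le c(d+\rho)$. Then $\|y-y_0\|\le2c(d+\rho)$. Property (D2) for $F$ supplies $u_0$ with $F(y_0,u_0)=0$ and $\|u-u_0\|\le3c\gamma(d+\rho)$. Thus (D2) holds with constant $5c\gamma$. Also $\|F'\|\le6c\alpha\gamma$.

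In both (b) and (c), the block rows have the required form, and there are at most $c+\gamma$ block rows and columns. ∎

**Lemma 7.** *The space $R$ has a $\gamma$-description with $\gamma=(KL)^{O(r)}$, where the implied constant is absolute.*

*Proof.* Suppose a liftable space $Y$ has a $\gamma$-description. By Lemma 3, $\operatorname{split}_\ell Y$ is the preimage of $q^2$ copies of $Y$ under $z\mapsto(\Pi_{a,h}z)_{a,h}$. Lemma 6(b) applies with $c=q^2$.

For a cut, write $B=B_\ell$. The space $Y[B^c]$ is the preimage of $Y\times\{0\}$ under $z\mapsto(z,\Pi_Bz)$. By (6),

$$\operatorname{dist}(z,Y[B^c])\le(K+1)\operatorname{dist}(z,Y)+K\|\Pi_Bz\|,$$

so Lemma 6(b) applies with $c=3K$. Next, $\operatorname{cut}_\ell Y$ is the image of $Y[B^c]\times Y$ under $(y',y)\mapsto y'+\Pi_By$. By liftability, Lemma 6(c) applies with $c=K$.

Each cut or split thus multiplies $\gamma$ by $(KL)^{O(1)}$. Each space in (10) requires at most $2r+1$ such operations, so it has a $(KL)^{O(r)}$-description.

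The space $Z_T$ is the preimage, under a simple matrix, of the product of the spaces in (11) and $r$ copies of $\{0\}$. Lemma 5(b) allows us to use Lemma 6(b) with $c=(KL)^{O(r)}$.

Finally, there are at most $L^r$ sets $T$. By Lemma 5(a) and (c), summing the outputs maps $\prod_TZ_T$ onto $R$, and Lemma 6(c) applies with $c=(KL)^{O(r)}$. ∎

Let $F$ be this description of $R$. Our linear system, in the unknown $w=(\xi,s,u)$, is

$$\alpha A\xi+s=b,\qquad F(s,u)=0. \tag{14}$$

We abbreviate it as $Cw=\tilde b$, where $\tilde b=(b,0)$. Constructing it requires no factorization of $A$ and no rank decisions.

## 7 Convergence Analysis

Like the system of [2], the system (14) is generally rank deficient. Its nonzero singular values, however, are bounded away from zero uniformly in the weights.

**Theorem 3.** *Assume the hypotheses of Theorem 1 and the normalization (5). There is a number $\Gamma=(KL)^{O(r)}$, independent of the weights, for which the following hold.*

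*(a) The system (14) is consistent, and every $w=(\xi,s,u)$ satisfies*

$$\|A(\alpha\xi-x)\|\le2K\|\tilde b-Cw\|. \tag{15}$$

*(b) The nonzero singular values of $C$ lie in $[1/\Gamma,\alpha\Gamma]$.*

*(c) The matrix $C$ has at most $\Gamma$ block rows and columns. Multiplication by $C$ or $C^T$ takes at most $\Gamma$ products and $O(\Gamma^2m)$ other operations.*

*Proof.* Take $\Gamma=9K\gamma$, with $\gamma$ from Lemma 7. Part (c) follows from (D3).

Since $b-Ax\in R$, the system is consistent. For any $w$,

$$A(\alpha\xi-x)=P_D(\alpha A\xi+s-b)-P_Ds.$$

The projector $P_D$ annihilates $R$, so $\|P_Ds\|\le K\operatorname{dist}(s,R)\le K\|F(s,u)\|$. This proves (15).

For (b), we have $\|C\|\le3\alpha\gamma$. Let $\rho=\|Cw\|$. Applying (15) with $b=0$ gives $\|\xi\|\le\|\alpha A\xi\|\le2K\rho$, and hence $\|s\|\le(2K+1)\rho$. By (D2), there is a $u_0$ with $F(0,u_0)=0$ and $\|u-u_0\|\le\gamma(2K+2)\rho$. Therefore $\operatorname{dist}(w,\ker C)\le\Gamma\rho$, which is the lower bound in (b). ∎

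Inequality (15) also provides a stopping test, since it bounds the forward error by a computable residual.

*Proof of Theorem 1.* Put $\tau=\alpha\Gamma^2$, and apply conjugate gradients to $C^TCw=C^T\tilde b$, starting from zero. The iterates stay in the range of $C^T$, on which $C^TC$ has condition number at most $\tau^2$. The standard Chebyshev estimate gives

$$\|\tilde b-Cw_t\|\le2\Big(\frac{\tau-1}{\tau+1}\Big)^t\|b\|.$$

By (15), $O(\tau\log(K/\varepsilon))$ steps suffice. Each uses at most $2\Gamma$ products. Since $r\le K^2$, undoing the normalization gives (4). ∎

For roundoff, we analyze a stationary iteration, which avoids any hypothesis about Krylov methods in finite precision. Let $w_*=C^+\tilde b$. Starting from $w_0=0$, consider

$$w_{i+1}=w_i+(\alpha\Gamma)^{-2}C^T(\tilde b-Cw_i)+e_i,\qquad\|e_i\|\le\eta(\|w_i\|+\|w_*\|). \tag{16}$$

Here $e_i$ is the error committed in one step. In the standard floating-point model, the usual bounds for sums and matrix-vector products have this form, with $\eta$ a multiple of the unit roundoff. The multiple does not depend on the weights, because all scalars in the construction of $C$ are bounded independently of them.

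**Corollary 1.** *In the setting of Theorem 3, let $0<\eta<1$ and $t=\lceil\tau^2\ln(1/\eta)\rceil$. If $4t\eta\le1$, then the iterate $w_t=(\xi_t,s_t,u_t)$ of (16) satisfies*

$$\|A(\alpha\xi_t-x)\|\le10K\tau^3\eta\,\|b\|.$$

*Proof.* The exact step does not increase the distance to $w_*$. By induction, $\|w_i-w_*\|\le(1+4i\eta)\|w_*\|$ and $\|e_i\|\le4\eta\|w_*\|$ for $i\le t$.

The exact step contracts the component of the error orthogonal to $\ker C$ by the factor $1-\tau^{-2}$. After $t$ steps, this component has norm at most $(\eta+4\tau^2\eta)\|w_*\|$. Now use $\|C\|\le\alpha\Gamma$, $\|w_*\|\le\Gamma\|b\|$ and (15). ∎

## 8 A Lower Bound

We now prove Theorem 2. The hard instance contains a two-row problem for each pair of layers, and solving it amounts to comparing their weights. Rotations within the layers conceal which coordinates belong to which pair. The notation of this section is independent of Sections 4–7.

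Number the layers $1,\dots,p$, with $\delta_k=4^{-k}$. For each $j\ne k$, layer $k$ has a block of $d$ rows labeled $(k,j)$, where $d$ will be large. For each unordered pair there is an unknown $x_{\{k,j\}}\in\mathbf R^d$. Define

$$(\bar Ax)_{kj}=x_{\{k,j\}}/\sqrt2.$$

Then $\bar A^T\bar A=I$, and $P=\bar A\bar A^T$ acts by $(Pv)_{kj}=(v_{kj}+v_{jk})/2$. For any layer weights, the weighted projection replaces both $v_{kj}$ and $v_{jk}$ by the same convex combination of the two. The layer constant is therefore at most $\sqrt2$.

Let $h=\lfloor\log_2(p+1)\rfloor-1$. Identify the first $2^{h+1}-1$ layers with the nodes of a complete binary search tree of height $h$. Let $\mu_1$ be the distribution of $(k,j)$ when $k$ is a uniform leaf and $j$ is a uniform one of its $h$ proper ancestors. Let $\mu_0$ be the product of the two marginals of $\mu_1$.

For a leaf $k$ and an internal node $j$, put

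$$\beta_{kj}=-\beta_{jk}=\tfrac12\sqrt{\mu_0(k,j)+\mu_1(k,j)},$$

and let all other $\beta_{kj}$ vanish. Fix a unit vector $e\in\mathbf R^d$, and set $\bar b_{kj}=\beta_{kj}e$. Then $\|\bar b\|=1$. The weighted projection of $\bar b$ has blocks $\theta(k,j)\bar b_{kj}$, where

$$\theta(k,j)=\frac{\delta_k-\delta_j}{\delta_k+\delta_j}.$$

This number has the sign of $j-k$, and $3/5\le|\theta|\le1$.

The random instance is

$$A=O\bar AQ^T,\qquad b=O\bar b.$$

Here $O=\operatorname{diag}(O_1,\dots,O_p)$ acts layer by layer, and $O_1,\dots,O_p,Q$ are independent Haar orthogonal matrices. Since $O$ commutes with all layer weights, the layer constant is unchanged.

It suffices to treat a deterministic algorithm, since we can condition on its random choices. Append $A\hat x$ as a final product, and let $q$ be the total number of products.

**Lemma 8.** *If $d>2q+1$, the run can be coupled with independent standard Gaussian vectors $g_1,\dots,g_q\in\mathbf R^m$ so that $O^TA\hat x=w_q$, where $w_0=\bar b$ and*

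$$w_t=P\Big(\sum_{s=0}^{t-1}\Lambda_{ts}w_s+\sum_{s=1}^{t}\Lambda'_{ts}g_s\Big). \tag{17}$$

*The matrices $\Lambda_{ts}$ and $\Lambda'_{ts}$ are diagonal and constant on each layer. They may depend on the entire run.*

*Proof.* We reveal the rotations only as they are needed. At each stage, $O_k$ has been revealed on a subspace $\mathcal H_k$, and $Q$ on a subspace $\mathcal X$. Initially $\mathcal H_k=\operatorname{span}(\Pi_k\bar b)$ and $\mathcal X=\{0\}$. By Haar invariance, conditionally on what has been revealed, the remaining parts are independent uniform isometries between the corresponding orthogonal complements.

After $t$ products we maintain

$$\mathcal H_k\subset\operatorname{span}\{\Pi_kw_s,\ \Pi_kg_s:\ s\le t\},\qquad\bar A\mathcal X=\operatorname{span}\{w_1,\dots,w_t\}.$$

Suppose the $t$th product is $A^Tv$. Consider the part of $\Pi_kv$ orthogonal to $O_k\mathcal H_k$. If it is nonzero, $O_k^T$ maps it to a uniformly random direction in $\mathcal H_k^\perp$. We generate this direction by projecting a fresh Gaussian vector $\Pi_kg_t$. Thus

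$$\Pi_kO^Tv\in\mathcal H_k+\operatorname{span}(\Pi_kg_t).$$

Set $w_t=PO^Tv$, which has the form (17). Enlarge each $\mathcal H_k$ by $\Pi_kO^Tv$, and reveal $Q$ on $\bar A^TO^Tv$.

Suppose instead that the product is $Ay$. Since $\bar A^Tg_t$ is standard Gaussian in $\mathbf R^n$, we may likewise generate $Q^Ty$ within $\mathcal X+\operatorname{span}(\bar A^Tg_t)$. Set $w_t=\bar AQ^Ty$. It has the form (17), because $Pw_s=w_s$ for $s\ge1$. Enlarge $\mathcal X$ by $Q^Ty$, and reveal each $O_k$ on $\Pi_kw_t$.

Both cases preserve the stated properties. The last product is of the second kind, with $y=\hat x$. ∎

Let $\lambda_{ts}(k)$ be the value of $\Lambda_{ts}$ on layer $k$. Collect these values in a vector $\lambda(k)\in\mathbf R^\nu$, where $\nu=q(q+1)/2$. Define $f_0=1$ and

$$f_t(k,j)=\frac12\sum_{s<t}\big(\lambda_{ts}(k)f_s(k,j)-\lambda_{ts}(j)f_s(j,k)\big). \tag{18}$$

By (17) and the antisymmetry of $\beta$, the block $(w_t)_{kj}$ differs from $f_t(k,j)\beta_{kj}e$ by a vector in

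$$N_{kj}=\operatorname{span}\{(g_s)_{kj},\ (g_s)_{jk}:\ s\le q\}.$$

The squared length of the projection of $e$ onto $N_{kj}$ has expectation $2q/d$. Take $d\ge30qp^2$. By Markov's inequality and a union bound, with probability at least $9/10$ we have $\operatorname{dist}(e,N_{kj})\ge1/2$ for all pairs.

On this event, with $f=f_q$,

$$\|A(\hat x-x)\|^2\ge\frac1{16}\Big(\mathbf E_{\mu_0}(f-\theta)^2+\mathbf E_{\mu_1}(f-\theta)^2\Big). \tag{19}$$

Expanding (18) expresses $f$ as a sum of at most $M=3^q$ terms. Each is a constant times a monomial in $\lambda(k)$ times a monomial in $\lambda(j)$, and each monomial has degree at most $q$. Hence

$$f(k,j)=\langle\Phi(\lambda(k)),\Psi_j\rangle \tag{20}$$

for some vectors $\Psi_j$ and a polynomial map $\Phi:\mathbf R^\nu\to\mathbf R^M$ of degree at most $q$.

We use Warren's theorem [18] in the following form [1]: if $J\ge\nu$, then $J$ real polynomials of degree at most $q$ in $\nu$ variables realize at most $(8\mathrm e\,qJ/\nu)^\nu$ sign vectors in $\{-1,0,1\}^J$.

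**Lemma 9.** *If $f$ has the form (20) and*

$$\mathbf E_{\mu_0}(f-\theta)^2+\mathbf E_{\mu_1}(f-\theta)^2\le0.0016,$$

*then $h=O(q^3)$.*

*Proof.* Let $\Sigma$ be the average of $\Phi(\lambda(k))\Phi(\lambda(k))^T$ over the leaves. Put

$$u_k=(\Sigma^+)^{1/2}\Phi(\lambda(k)),\qquad v_j=\Sigma^{1/2}\Psi_j.$$

Then $f(k,j)=\langle u_k,v_j\rangle$ for every leaf $k$. Moreover, $\mathbf E\|u_k\|^2\le M$ and $\mathbf E\|v_j\|^2=\mathbf E_{\mu_0}f^2\le2$. By Markov's inequality, the conditions

$$\|u_k\|\le10\sqrt M,\qquad\|v_j\|\le10,\qquad|f(k,j)-\theta(k,j)|\le1/4 \tag{21}$$

all hold with $\mu_1$-probability at least $1-0.01-0.02-0.0256>0.9$.

Assign to each leaf $k$ a label. The label records the comparison of each coordinate of $u_k$ with each multiple of $1/(50\sqrt M)$ in $[-10\sqrt M,10\sqrt M]$. It is the sign vector of $M(1000M+1)$ polynomials of degree at most $q$, evaluated at $\lambda(k)$. By Warren's theorem there are at most $2^{O(q^3)}$ labels.

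When (21) holds, the label determines $u_k$ to within $1/50$. The label and $j$ then determine $\theta(k,j)$ to within $1/5+1/4<3/5$. They therefore determine whether $k$ lies in the left or the right subtree of $j$.

View a uniform leaf as $h$ independent bits. An ancestor specifies an initial segment of these bits. We have shown that the label and the preceding bits predict the next bit with error probability at most $0.1$, on average over the $h$ positions.

Let $\mathrm H_2$ be the binary entropy function. The chain rule, Fano's inequality and concavity bound the entropy of $k$ given its label by $h\,\mathrm H_2(0.1)<h/2$. The label thus has entropy at least $h/2$, so $h=O(q^3)$. ∎

*Proof of Theorem 2.* Suppose the event underlying (19) occurs and the error is at most $1/100$. Lemma 9, which holds for every value of the coefficients $\lambda(k)$, then gives $q=\Omega((\log p)^{1/3})$. For small $c_2$ and large $p$, this contradicts $q\le c_2(\log p)^{1/3}+1$. The algorithm can therefore succeed only outside that event, which has probability at most $1/10$. ∎

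## 9 Conclusions

When the layer constant is bounded, a WLS problem with $p$ layers is equivalent to a linear system with polylogarithmically many block rows. The effective condition number of this system is within a polylogarithmic factor of that of $A$. No method based on matrix-vector products can remove the dependence on $p$ entirely. We have not implemented the construction, and its constants are large. The following questions remain.

1. Can the factor $(2K\log_2 2p)^{O(K^2)}$ be replaced by a polynomial in $K$ and $\log p$? Even a bound $f(K)(\log p)^{O(1)}$ with an absolute exponent would be of interest.
2. What is the correct exponent of $\log p$ for $K=\sqrt2$?
3. Can the prior knowledge of $K$ be avoided? Both the splitting test (8) and the stopping test (15) rely on a valid bound for it.
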